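\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage{cite}
\allowdisplaybreaks[4]

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{{\it Proof}.\ }{\hfill $\blacksquare$\par}
\newcommand{\dlo}{\delta_{\mathrm{lo}}}
\newcommand{\dhi}{\delta_{\mathrm{hi}}}

\begin{document}

\title{FedAgg Revisited: Short Proofs of the Optimal Learning Rate and the Convergence Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) trains one model on data held by many clients, whose local models tend to drift apart. The FedAgg scheme of Yuan and Wang counters this drift by moving every client along an aggregated gradient, with a learning rate chosen by optimal control. Its main results are a formula for the optimal rate and a convergence guarantee. We give a short, self-contained proof of each. The formula follows from one differentiation, with no Hamiltonian or costate. The convergence bounds follow from one chain of inequalities, in which each inner product is expanded around the longer of its two vectors. This argument keeps the original constants, needs no bound on the gradients, and removes the additive error terms. It uses two conditions that the original proof uses without stating, and we show by example that neither can be dropped. We also compute the mean-field fixed point explicitly, without Brouwer's theorem. It is unique, and all its learning rates are zero.
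\end{abstract}

\section{Introduction}

In federated learning, a server sends a model to its clients, each client trains it for several epochs on private data, and the server averages the results \cite{mcmahan}. Local epochs save communication. When the data are heterogeneous, they also pull the local models in different directions, which slows or biases training \cite{scaffold}.

Yuan and Wang \cite{fedagg} address this difficulty with FedAgg. Each client steps along the average of all local gradients, and chooses its learning rates to balance their size against its distance from the average model. The two averages are treated as given mean-field terms. The authors derive the optimal rates \cite[Theorem~1]{fedagg}, show that the mean-field terms have a fixed point \cite[Theorem~2]{fedagg}, and bound the convergence rate and error \cite[Theorems~4 and~5]{fedagg}.

These results are proved with more machinery than they need. The learning rate comes from a Hamiltonian, a costate recursion and a terminal condition, and a backward induction then shows that the resulting equations can be solved. The fixed point comes from Brouwer's theorem. The convergence bounds pass through a uniform gradient bound, a bound on the mean-field terms, a proposition on client drift and two long chains of estimates. We know of no other proofs of these statements.

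We prove them directly, and use no lemma of \cite{fedagg}. The contributions are the following.
\begin{itemize}
\item \emph{Optimal learning rate by one differentiation:} Changing one learning rate translates all later local models by the same vector. The formula of \cite{fedagg} says that this change has no first-order effect on the cost. The same few lines give sufficiency, existence and uniqueness.

\item \emph{Mean-field terms by symmetry:} All clients solve the same strictly convex problem, so they follow the same path. This determines the fixed point, and shows that the model does not move there.

\item \emph{Convergence by one chain of inequalities:} We measure each epoch by the larger of two norms, those of the global gradient and of the aggregated gradient. This one quantity bounds the gain from below and the errors from above. The convergence bounds of \cite{fedagg} follow with their additive terms deleted.
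\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:rate} treats the learning rate and the fixed point, and Section~\ref{sec:conv} treats convergence. Section~\ref{sec:examples} tests the hypotheses on small examples, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
Our arguments draw on optimal control and on the analysis of inexact gradient methods.

\subsection{Optimal Control and Mean-Field Terms in FL}
Mehrjou \cite{mehrjou} interprets FL as a mean-field game. Zheng \emph{et al.} \cite{fedent} design learning rates for an entropy penalty, using a Hamiltonian and a fixed-point argument as in \cite{fedagg}. In linear quadratic control it is standard that the states can be eliminated, leaving a least-squares problem in the controls; see the notes of Boyd and Lall \cite{lqr}. Our proof of Theorem~\ref{thm:rate} applies this classical idea one coordinate at a time, without forming the least-squares matrices.

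\subsection{Convergence of Local and Inexact Gradient Methods}
Karimireddy \emph{et al.} \cite{scaffold} correct client drift with control variates. Mitra \emph{et al.} \cite{fedlin} prove convergence without an error floor for FedLin, a different update that also uses the global gradient. Their result is the closest in form to ours, and its proof goes through a separate drift lemma. Ajalloeian and Stich \cite{biased} study how gradient bias limits the attainable accuracy. We take from the theory of asynchronous gradient methods \cite{tba}, \cite[Sec.~7.5]{bt} the idea of bounding a gradient error by the lengths of the preceding steps and absorbing it into the descent term. The passage from one-step descent to a linear rate is due to Polyak \cite{polyak}; see also Karimi \emph{et al.} \cite{karimi}.

What we add to these ideas is the choice of the quantity $m_k$ in Eq.~(\ref{eq:m}), which we have not seen in this setting. With it, no drift recursion has to be solved and no auxiliary parameter has to be tuned.

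\begin{table}[t]
\caption{Notation}
\label{tab:notation}
\centering
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$N$, $L$, $T$ & numbers of clients, local epochs, global iterations\\
$F_i$, $F$ & local and global losses\\
$\theta_i$ & share of the data held by client $i$\\
$w_{i,l}^t$, $\bar w^t$ & local and global models\\
$\eta_{i,l}^t$ & learning rate of client $i$\\
$\phi_{1,l}^t$, $\phi_{2,l}^t$ & mean-field gradient and mean-field model\\
$\dlo$, $\dhi$ & bounds on the rates ($\delta_l$, $\delta_h$ in \cite{fedagg})\\
\bottomrule
\end{tabular}
\end{table}

\section{System Model and Problem Formulation}\label{sec:model}
We recall the setting of \cite{fedagg}. Table~\ref{tab:notation} lists the symbols. All norms are Euclidean.

\subsection{Federated Learning Model}
Client $i\in\{1,\dots,N\}$ has a differentiable loss $F_i:\mathbb{R}^d\to\mathbb{R}$ and a weight $\theta_i\ge0$, with $\sum_i\theta_i=1$. The global loss is $F=\sum_i\theta_iF_i$, and $w^*$ denotes a minimizer of $F$. Global iteration $t$ consists of $L\ge1$ local epochs and one aggregation:
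\begin{align}
w_{i,0}^t&=\bar w^t,\qquad w_{i,l+1}^t=w_{i,l}^t-\eta_{i,l}^t\,\phi_{1,l}^t\quad(0\le l<L),\label{eq:local}\\
\bar w^{t+1}&=\sum\nolimits_{i=1}^N\theta_i\,w_{i,L}^t.\label{eq:global}
\end{align}

\begin{definition}
(Mean-Field Terms) The vectors $\phi_{1,l}^t$ and $\phi_{2,l}^t$, $0\le l\le L$, stand for the averages
\begin{align}
\phi_{1,l}^t&=\frac1N\sum\nolimits_{i=1}^N\nabla F_i(w_{i,l}^t),\label{eq:phi1}\\
\phi_{2,l}^t&=\frac1N\sum\nolimits_{i=1}^N w_{i,l}^t.\label{eq:phi2}
\end{align}
\end{definition}

The following assumptions are needed only for the convergence analysis.

\begin{assumption}\label{as:smooth}
(Smoothness) Every $\nabla F_i$ is $\beta$-Lipschitz, with $\beta>0$. By integration along a segment, this gives
\begin{align}\label{eq:descent}
F(w)-F(w-z)\ge\nabla F(w)^\top z-\frac\beta2\|z\|^2
\end{align}
for all $w,z\in\mathbb{R}^d$.
\end{assumption}

\begin{assumption}\label{as:match}
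(Matching Objective) $F=\frac1N\sum_iF_i$. This holds, for example, when the clients have equally many samples.
\end{assumption}

\begin{assumption}\label{as:step}
(Range of the Rates) The rates used in Eq.~(\ref{eq:local}) satisfy $0\le\dlo\le\eta_{i,l}^t\le\dhi$, and
\begin{align}\label{eq:c}
c:=L\,(\dlo-\beta L\dhi^2)\ge0.
\end{align}
\end{assumption}

\begin{assumption}\label{as:pl}
(Polyak--\L{}ojasiewicz Condition) For some $\mu\in(0,\beta]$ and all $w$, $\|\nabla F(w)\|^2\ge2\mu\,(F(w)-F(w^*))$.
\end{assumption}

The restriction $\mu\le\beta$ is automatic for nonconstant $F$, as one sees by taking $z=\nabla F(w)/\beta$ in Eq.~(\ref{eq:descent}).

Assumptions~\ref{as:smooth} and~\ref{as:pl} are stated in \cite{fedagg}. Assumption~\ref{as:match} and the sign of $c$ are implicit there. Its Appendix~F exchanges the weighted and unweighted means of the gradients, its Appendix~G multiplies an inequality by $c$, and its Appendix~H divides by $c$. Section~\ref{sec:examples} shows that the bounds printed in \cite{fedagg} are false if either condition is omitted.

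\subsection{Problem Formulation}
Each client regards the mean-field terms and the starting points $w_{i,0}^t$ as given. It chooses real numbers $\eta_{i,l}^t$ to minimize
\begin{align}\label{eq:cost}
\sum_{t=0}^T\sum_{l=0}^L\Big[\alpha(\eta_{i,l}^t)^2+(1-\alpha)\|w_{i,l}^t-\phi_{2,l}^t\|^2\Big]
\end{align}
subject to Eq.~(\ref{eq:local}). This is the problem solved in \cite[Theorem~1]{fedagg}. We take $0<\alpha\le1$, because the formula in that theorem divides by $\alpha$.

\section{Analysis of Adaptive Learning Rate}\label{sec:rate}
We first solve the client's problem for arbitrary mean-field terms. We then impose Eqs.~(\ref{eq:phi1})--(\ref{eq:phi2}).

\subsection{Optimal Learning Rate of a Client}

\begin{theorem}\label{thm:rate}
(Optimal Adaptive Learning Rate) For any vectors $\phi_{1,l}^t$ and $\phi_{2,l}^t$, the cost in Eq.~(\ref{eq:cost}) has exactly one minimizer. A family of rates is this minimizer if and only if, for all $0\le t\le T$ and $0\le l\le L$,
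\begin{align}\label{eq:rate}
\eta_{i,l}^t=\frac{1-\alpha}{\alpha}(\phi_{1,l}^t)^\top\Big[&(L-l)\,w_{i,l}^t-\sum_{r=l}^L(L-r)\,\eta_{i,r}^t\phi_{1,r}^t\nonumber\\
&-\sum_{k=l+1}^L\phi_{2,k}^t\Big].
\end{align}
In particular, $\eta_{i,L}^t=0$.
\end{theorem}

\begin{proof}
Different iterations involve disjoint sets of variables, so we fix $i$ and $t$ and omit them. By Eq.~(\ref{eq:local}),
\begin{align}\label{eq:unroll}
w_k=w_l-\sum\nolimits_{r=l}^{k-1}\eta_r\phi_{1,r}\qquad(0\le l\le k\le L).
\end{align}
The case $l=0$ shows that the cost is a quadratic polynomial in $(\eta_0,\dots,\eta_L)$ with Hessian at least $2\alpha I$. It therefore has exactly one stationary point, which is its unique minimizer. Since $\partial w_k/\partial\eta_l$ equals $-\phi_{1,l}$ for $k>l$ and zero otherwise, stationarity means
\begin{align}\label{eq:stationary}
\alpha\,\eta_l=(1-\alpha)\,\phi_{1,l}^\top\sum_{k=l+1}^L(w_k-\phi_{2,k})\qquad(0\le l\le L).
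\end{align}
Insert Eq.~(\ref{eq:unroll}) into this sum. The vector $w_l$ occurs $L-l$ times and, for $r\ge l$, the step $\eta_r\phi_{1,r}$ occurs $L-r$ times. Thus Eq.~(\ref{eq:stationary}) is Eq.~(\ref{eq:rate}). For $l=L$ the sum is empty, so $\eta_L=0$.
\end{proof}

Theorem~\ref{thm:rate} includes the solvability of Eq.~(\ref{eq:rate}), which is a separate step in \cite[Proposition~1]{fedagg}.

\subsection{Fixed Point of the Mean-Field Terms}
Fix $\bar w^0$. A family of mean-field terms is a \emph{fixed point} if the models produced by Eqs.~(\ref{eq:local})--(\ref{eq:global}), with the optimal rates for that family, satisfy Eqs.~(\ref{eq:phi1})--(\ref{eq:phi2}).

\begin{theorem}\label{thm:fixed}
(Fixed Point) There is exactly one fixed point. It is given, for all $t$ and $l$, by
\begin{align}\label{eq:fixed}
\phi_{1,l}^t=\frac1N\sum\nolimits_{i=1}^N\nabla F_i(\bar w^0),\qquad\phi_{2,l}^t=\bar w^0,
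\end{align}
and all its learning rates are zero.
\end{theorem}

\begin{proof}
For the terms in Eq.~(\ref{eq:fixed}), zero rates keep every model at $\bar w^0$ and have zero cost. They are therefore optimal, and Eqs.~(\ref{eq:phi1})--(\ref{eq:phi2}) hold.

Conversely, take any fixed point. In iteration $t$, all clients minimize the same cost from the same starting point. By uniqueness in Theorem~\ref{thm:rate}, their paths coincide. Then Eq.~(\ref{eq:phi2}) gives $w_{i,k}^t=\phi_{2,k}^t$, and Eq.~(\ref{eq:stationary}) gives $\eta_{i,l}^t=0$. Hence every model equals $\bar w^0$, which forces Eq.~(\ref{eq:fixed}).
\end{proof}

\begin{remark}
Theorem~\ref{thm:fixed} contains \cite[Theorem~2]{fedagg}. It also shows that the strict positivity of the rates asserted in \cite[Proposition~3]{fedagg} fails at the exact fixed point. The convergence proofs of \cite{fedagg} use nothing about the rates except their range. We therefore prove the convergence bounds for all rates in that range, however they are chosen. We draw no conclusion about the experiments of \cite{fedagg}, which use approximate mean-field terms.
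\end{remark}

\section{Convergence Analysis}\label{sec:conv}
As in the convergence proofs of \cite{fedagg}, the models now follow Eqs.~(\ref{eq:local})--(\ref{eq:global}) with the aggregated gradient of Eq.~(\ref{eq:phi1}). Write $\Delta_t=F(\bar w^t)-F(w^*)$. The bounds stated in \cite[Theorems~4 and~5]{fedagg} are
\begin{align}
&\mathbb{E}[\Delta_T]\le(1-2\mu c)^T\,\mathbb{E}[\Delta_0]+C\sum_{k=1}^{T-1}(1-2\mu c)^k,\label{eq:old1}\\
&\frac1T\sum_{t=0}^{T-1}\mathbb{E}\big[\|\nabla F(\bar w^t)\|^2\big]\le\frac{\Delta_0}{cT}+\frac Cc.\label{eq:old2}
\end{align}
Here $C=L^2P^2\beta\dlo\dhi+\beta^2L^4NP^2\dhi^4$, and $P$ is an assumed bound on all $\|\nabla F_i(w_{i,l}^t)\|$. We prove both with $C$ replaced by zero. The work is in the following proposition.

\begin{proposition}\label{prop:round}
(Progress in One Round) Under Assumptions~\ref{as:smooth}--\ref{as:step},
\begin{align}\label{eq:round}
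F(\bar w^t)-F(\bar w^{t+1})\ge c\,\|\nabla F(\bar w^t)\|^2.
\end{align}
\end{proposition}

\begin{proof}
The indices $k$ and $r$ range over $\{0,\dots,L-1\}$. Put $g=\nabla F(\bar w^t)$, $\phi_k=\phi_{1,k}^t$ and
\begin{align}\label{eq:m}
m_k=\max\{\|g\|,\|\phi_k\|\}.
\end{align}
A client moves by at most $\dhi m_r$ in epoch $r$. So Assumptions~\ref{as:smooth} and~\ref{as:match} give
\begin{align*}
\|\phi_k-g\|\le\frac\beta N\sum_{i=1}^N\|w_{i,k}^t-\bar w^t\|\le\beta\dhi\sum_{r<k}m_r.
\end{align*}
Let $u$ be the longer of $g$ and $\phi_k$, and let $v$ be the other. Then
\begin{align}\label{eq:inner}
g^\top\phi_k=\|u\|^2-u^\top(u-v)\ge m_k^2-\beta\dhi\sum_{r<k}m_rm_k.
\end{align}
The server's step is $\bar w^t-\bar w^{t+1}=\sum_ks_k\phi_k$, where $s_k=\sum_i\theta_i\eta_{i,k}^t\in[\dlo,\dhi]$. Its length is at most $\dhi\sum_km_k$. By Eqs.~(\ref{eq:descent}) and~(\ref{eq:inner}),
\begin{align*}
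&F(\bar w^t)-F(\bar w^{t+1})\\
&\quad\ge\dlo\sum_km_k^2-\beta\dhi^2\Big[\sum_k\sum_{r<k}m_rm_k+\frac12\Big(\sum_km_k\Big)^2\Big]\\
&\quad\stackrel{(a)}{\ge}(\dlo-\beta L\dhi^2)\sum_km_k^2\;\stackrel{(b)}{\ge}\;c\,\|g\|^2.
\end{align*}
Step (a) holds because the bracket is at most $(\sum_km_k)^2\le L\sum_km_k^2$. Step (b) uses $m_k\ge\|g\|$ and $c\ge0$.
\end{proof}

Iterating Eq.~(\ref{eq:round}) gives the first theorem below, and summing it gives the second.

\begin{theorem}\label{thm:linear}
(Convergence Rate) Under Assumptions~\ref{as:smooth}--\ref{as:pl}, we have $\frac12\le1-2\mu c\le1$ and
\begin{align}
\Delta_T\le(1-2\mu c)^T\Delta_0.
\end{align}
In particular, Eq.~(\ref{eq:old1}) holds.
\end{theorem}

\begin{theorem}\label{thm:error}
(Convergence Error) Under Assumptions~\ref{as:smooth}--\ref{as:step} with $c>0$, for every $T\ge1$,
\begin{align}
\frac1T\sum\nolimits_{t=0}^{T-1}\|\nabla F(\bar w^t)\|^2\le\frac{\Delta_0}{cT}.
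\end{align}
In particular, Eq.~(\ref{eq:old2}) holds.
\end{theorem}

Appendices~\ref{app:linear} and~\ref{app:error} record these two deductions. Neither theorem requires convexity, bounded gradients or bounded parameters. Both hold along every trajectory, so the rates may be random or depend on the past.

\begin{remark}
(Role of the Maximum) The errors in Proposition~\ref{prop:round} are controlled by $\|\phi_k\|$, while the desired gain is measured by $\|g\|$. The proof in \cite{fedagg} bounds the errors through $P$, and this produces the term $C$. The number $m_k$ dominates both norms, and by symmetry of the inner product the gain in Eq.~(\ref{eq:inner}) is still $m_k^2$. The two norms never have to be compared.
\end{remark}

\begin{remark}\label{rem:gap}
(Distance to the Optimum) Suppose also that $\frac\psi2\|w-w^*\|^2\le F(w)-F(w^*)$ for some $\psi>0$ and all $w$. Then Theorem~\ref{thm:linear} gives
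\[
\|\bar w^T-w^*\|^2\le\frac2\psi(1-2\mu c)^T\Delta_0.
\]
We do not reprove the two distance bounds of \cite[Theorem~3]{fedagg}, on which Eqs.~(\ref{eq:old1})--(\ref{eq:old2}) do not depend. The first of them is false for general rates in $[\dlo,\dhi]$, as Section~\ref{sec:gap} shows.
\end{remark}

\section{Numerical Examples}\label{sec:examples}
The following examples can be checked by hand. All losses are strongly convex quadratics, and all rates lie in $(0,1)$.

\subsection{Unequal Weights}
Take $d=L=1$, $N=2$, $\theta=(\frac34,\frac14)$, $F_1(w)=\frac12(w-1)^2$ and $F_2(w)=\frac12(w+1)^2$. Start at $\bar w^0=0$ with all rates equal to $0.1$. The aggregated gradient vanishes, so no model moves. Since $F'(w)=w-\frac12$, we have $\Delta_t=\frac18$ and $|F'(\bar w^t)|^2=\frac14$ for all $t$.

Here $\beta=\mu=P=1$, $c=0.09$ and $C=0.0102$. For large $T$, the right sides of Eqs.~(\ref{eq:old1}) and~(\ref{eq:old2}) are below $0.06$ and $0.12$. Both bounds fail, so Assumption~\ref{as:match} cannot be omitted.

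There is a simple repair. If $1/N$ is replaced by $\theta_i$ in Eq.~(\ref{eq:phi1}), the same replacement in the proof of Proposition~\ref{prop:round} gives Theorems~\ref{thm:linear} and~\ref{thm:error} for arbitrary weights.

\subsection{Large Learning Rates}
Take $N=L=T=1$, $F(x,y)=2x^2+y^2/4$, $\bar w^0=(1,0)$ and $\dlo=\dhi=\frac34$. Then $\beta=4$, $\mu=\frac12$ and $c=-\frac32$. One step leads to $(-2,0)$, so $\Delta_1=4\Delta_0$. However, Eq.~(\ref{eq:old1}) asserts $\Delta_1\le\frac52\Delta_0$, and the right side of Eq.~(\ref{eq:old2}) is negative. So the condition $c\ge0$ cannot be omitted.

\subsection{Distance to the Optimum}\label{sec:gap}
For $N=L=T=1$, the first bound of \cite[Theorem~3]{fedagg} reads
\[
\|\bar w^1-w^*\|^2\le(1-\dhi\psi)\|\bar w^0-w^*\|^2+P^2\dhi^2(\beta\dhi+1).
\]
Take $F(w)=w^2/2$ and $\bar w^0=1$, so that $\beta=\psi=P=1$. Let $\dlo=0.02$ and $\dhi=0.1$, and let the first rate be $0.02$. Assumptions~\ref{as:smooth}--\ref{as:pl} hold, but the left side is $0.9604$ and the right side is $0.911$.

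\section{Conclusion}\label{sec:conclusion}
The optimal learning rate of FedAgg is the stationary point of a strictly convex quadratic, and one differentiation finds it. Its uniqueness determines the mean-field fixed point, where the model stands still. For any rates in the admissible range, expanding each inner product around its longer vector proves the convergence rate and error bounds, with the original constants and no error floor. A design in which the optimal rates are positive at the fixed point would need a different cost, for instance one that rewards a decrease of the loss.

\begin{thebibliography}{99}
\bibitem{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.

\bibitem{scaffold} S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~Stich, and A.~T. Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{Proc. ICML}, 2020.

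\bibitem{fedagg} W.~Yuan and X.~Wang, ``FedAgg: Adaptive federated learning with aggregated gradients,'' arXiv:2303.15799, 2023.

\bibitem{mehrjou} A.~Mehrjou, ``Federated learning as a mean-field game,'' arXiv:2107.03770, 2021.

\bibitem{fedent} S.~Zheng, W.~Yuan, X.~Wang, and L.~Duan, ``Adaptive federated learning via new entropy approach,'' arXiv:2303.14966, 2023.

\bibitem{lqr} S.~Boyd and S.~Lall, ``Linear quadratic regulator: Discrete-time finite horizon,'' lecture notes for EE363, Stanford University.

\bibitem{fedlin} A.~Mitra, R.~Jaafar, G.~J. Pappas, and H.~Hassani, ``Linear convergence in federated learning: Tackling client heterogeneity and sparse gradients,'' in \emph{Proc. NeurIPS}, 2021, arXiv:2102.07053.

\bibitem{biased} A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.

\bibitem{tba} J.~N. Tsitsiklis, D.~P. Bertsekas, and M.~Athans, ``Distributed asynchronous deterministic and stochastic gradient optimization algorithms,'' \emph{IEEE Trans. Autom. Control}, vol.~31, no.~9, pp.~803--812, 1986.

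\bibitem{bt} D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice-Hall, 1989.

\bibitem{polyak} B.~T. Polyak, ``Gradient methods for minimizing functionals,'' \emph{Zh. Vychisl. Mat. Mat. Fiz.}, vol.~3, no.~4, pp.~643--653, 1963.

\bibitem{karimi} H.~Karimi, J.~Nutini, and M.~Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition,'' in \emph{Proc. ECML PKDD}, 2016, arXiv:1608.04636.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
\begin{proof}
Since $0\le c\le L\dhi-\beta(L\dhi)^2\le1/(4\beta)$ and $\mu\le\beta$, the factor $1-2\mu c$ lies in $[\frac12,1]$. Proposition~\ref{prop:round} and Assumption~\ref{as:pl} give $\Delta_{t+1}\le(1-2\mu c)\Delta_t$, and the bound follows by induction. Taking expectations and adding a nonnegative term gives Eq.~(\ref{eq:old1}).
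\end{proof}

\section{Proof of Theorem~\ref{thm:error}}\label{app:error}
\begin{proof}
Summing Eq.~(\ref{eq:round}) over $0\le t<T$ gives
\[
c\sum\nolimits_{t=0}^{T-1}\|\nabla F(\bar w^t)\|^2\le\Delta_0-\Delta_T\le\Delta_0.
\]
Divide by $cT$. Taking expectations for the given $\bar w^0$ and adding $C/c\ge0$ gives Eq.~(\ref{eq:old2}).
\end{proof}

\end{document}
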